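\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bGamma}{\mathbf{\Gamma}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}
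\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\T}{\mathrm{T}}\newcommand{\F}{\mathrm{F}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Randomized column pivoting with a single sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
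\maketitle

\begin{abstract}
Randomized pivoted QR factorizations select $b$ pivots at a time from a Gaussian sketch of an $m\times n$ matrix, and then reuse that sketch for the next block or for the R factor. The sketch is thus applied to vectors that depend on it, and the usual embedding guarantees do not apply. We prove that this dependence is harmless when each pivot is sampled with probability proportional to a high power of its sketched norm. For every input, one sketch with $b+\mathrm{polylog}(n)$ rows then lasts for the entire factorization. With high probability it gives every residual norm at every step to relative accuracy $\varepsilon$, every pivot is within a factor $1-2\varepsilon$ of the largest available, and the singular values of the sketching matrix on each selected block obey the same sharp bounds as on a fixed subspace. For fixed $\varepsilon$, a sketch with $\mathcal{O}(b+\log^2 n)$ rows also suffices. Consequently, a rank-$r$ randomized Cholesky QR can compute its pivots and its R factor from $\mathcal{O}(r+\log^2 n)$ rows, where $\mathcal{O}(r\log n)$ were previously required. The sampling cannot be omitted. If the largest sketched norm is always taken, pivots can be too small by an unbounded factor already in the first block, contrary to a published guarantee.
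\end{abstract}

\noindent\textbf{Keywords:} QR factorization, column pivoting, randomization, sketching, Cholesky QR, low-rank approximation, adaptivity, log-concavity.

\section{Introduction}

We consider the computation of a full or truncated factorization $\bX\approx\bQ\bR$ of a matrix $\bX\in\mathbb{R}^{m\times n}$, in which $\bQ$ is an orthonormal or well-conditioned basis for selected columns of $\bX$ and $\bR$ is upper trapezoidal up to a column permutation. Such factorizations are used for rank estimation, rank-deficient least squares, interpolative decompositions and greedy reduced basis methods. Our interest is in algorithms that select the columns by inspecting only a small random sketch of $\bX$.

\subsection{Column-pivoted QR}

The classical algorithm~\cite{BG} selects at each step the column farthest from the span of the earlier pivots. This requires a pass over the trailing matrix for every pivot. Randomized variants~\cite{DG,HQRRP} avoid these passes. They draw a Gaussian matrix $\bTheta$ with $k=b+p$ rows, where $b$ is a block size and $p$ is a small oversampling parameter, and choose $b$ pivots by a pivoted QR of $\bTheta\bX$. The block is eliminated, the sketch is updated, and the process repeats with the same $\bTheta$. The rank-revealing randomized Cholesky QR (RRRCholeskyQR) of Balabanov~\cite{Bal} uses only one block, but also takes the whole R factor from the sketch.

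The pivots are functions of $\bTheta$. Hence so are all the residuals whose norms $\bTheta$ must preserve. In~\cite[Proposition 4.1]{Bal} this is handled by a union bound over all subsets of columns, which costs $k=\mathcal{O}(r\log n)$ rows for $r$ pivots. For a full factorization a union bound gives no dimension reduction at all. Yet in practice $k$ is taken slightly larger than $b$, whatever the number of blocks.

\subsection{Pivoting by sampling}

We show that additive oversampling is sufficient after a one-line change. Instead of the column with the largest sketched residual norm $s_i$, we select column $i$ with probability proportional to $s_i^{2\beta}$. An exponent $\beta$ of order $\log n$ already makes this rule nearly greedy, and the extra cost is $\mathcal{O}(n)$ operations per pivot.

Our main result, Theorem~\ref{thm:main}, says that under this rule the sketch acts on the residuals and on the selected blocks as if they had been fixed in advance. The required oversampling is polylogarithmic, whatever the number of blocks. For $b=1$, for example, $\mathcal{O}(\log^2n)$ rows provide accurate estimates of about $n^2/2$ adaptively determined norms. For one block, the theorem removes the factor $\log n$ from the sketch size of RRRCholeskyQR and gives sharp constants for the condition number of $\bQ$ and for the approximation error. Proposition~\ref{prop:greedy} shows that the theorem is false for exact maximization.

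\paragraph{Related work.}
Pivoting on a sketch originates in the randomized interpolative decomposition~\cite{LWMRT}. Its standard analysis, see~\cite{DM}, bounds the final error by the error of a range finder times the norm of an interpolation operator, and does not control individual pivots. The analyses in~\cite{CQRRPT,GX} transfer properties of the pivots through an embedding of the whole range of $\bX$, which needs $k\ge\mathrm{rank}(\bX)$.

Reuse of one sketch across blocks was proposed in~\cite{DG,HQRRP}, and also underlies the recent implementation~\cite{BQRRP}. The authors of~\cite{HQRRP} note that the quality of the pivots has not been proved, and explain in their Remark 3 that the updated sketching matrix cannot simply be treated as Gaussian. Xiao, Gu and Langou~\cite[Theorem 2]{XGL} state that $p=\mathcal{O}(\varepsilon^{-2}\log(n/\delta))$ makes all pivots $(1-\varepsilon)$-greedy with probability $1-\delta$. Their proof assumes that $\bTheta$ is still Gaussian after conditioning on the pivots. Proposition~\ref{prop:greedy} disproves their statement, and Corollary~\ref{cor:pivots} proves it for sampled pivots with a larger polylogarithmic $p$. To our knowledge this is the first valid guarantee of nearly greedy pivots for a reused sketch of size comparable to one block.

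The sampling rule itself is known. With exact norms it is adaptive sampling~\cite{DV} for $\beta=1$ and the Gibbs rule discussed in~\cite{CETW} for general $\beta$. It is also an instance of the exponential mechanism~\cite{MT}. The idea that noise protects a reused random object comes from adaptive data analysis~\cite{Dwork} and robust streaming~\cite{HKMMS}. For general adaptive norm queries, however, a linear sketch with $k$ rows survives only about $k^2$ queries~\cite{HW,ACS,CS}. We pass this barrier by using the fact that QR removes each selected direction from all later queries. The second half of our proof adapts the leave-out resolvent method of random matrix theory~\cite{BS}, with a barrier in the spirit of~\cite{BSS}.

Section~\ref{sec:tools} collects the probabilistic tools. Section~\ref{sec:qr} presents the blocked algorithm, the main theorem and the counterexample. Section~\ref{sec:chol} treats RRRCholeskyQR. The main theorem is proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} concludes.

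\subsection{Preliminaries}

The columns of $\bX$ are $\bx_1,\dots,\bx_n$, and $\bA_{(:,J)}$ consists of the columns of $\bA$ listed in $J$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\F$ for the Frobenius norm. The relation $x=(1\pm\varepsilon)y$ means $|x-y|\le\varepsilon|y|$. The letters $C,c$ denote positive absolute constants that may change from line to line, and in the proofs the constants in $\mathcal{O}(\cdot)$ are absolute. Arithmetic is exact, except in Remark~\ref{rem:round}.

\section{Gaussian sketching and probabilistic tools}\label{sec:tools}

Throughout, $\bTheta=k^{-1/2}\bG$, where $\bG\in\mathbb{R}^{k\times m}$ has independent standard Gaussian entries. On a fixed subspace of dimension $t$, the extreme singular values of $\bTheta$ are close to $1\pm\sqrt{t/k}$. The squared distance from a fixed vector to that subspace is multiplied by about $1-t/k$. We shall recover these values for subspaces chosen by pivoting, using three standard facts.

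\begin{lemma}[Random rotations]\label{lem:rot}
Let $\bJ$ consist of the first $h\le k/64$ rows of a uniformly distributed orthogonal $k\times k$ matrix. Fix $\bw\in\mathbb{R}^k$, a symmetric matrix $\bN$ and $\eta\in(0,\frac12)$. Each of the relations
\[
\|\bJ\bw\|^2=(1\pm\eta)\tfrac hk\|\bw\|^2,\qquad
\big\|\bJ\bN\bJ^\T-\tfrac{\tr\bN}{k}\bI\big\|\le C\tfrac hk\|\bN\|_\F
\]
fails with probability at most $3e^{-c\eta^2h}$.
\end{lemma}
\begin{proof}
The first relation is the Johnson--Lindenstrauss lemma~\cite[Section 5.3]{Ver}. For the second, we may assume $\tr\bN=0$. For a unit vector $\bv$, the vector $\bJ^\T\bv$ is distributed as $\bg/\|\bg\|$ with $\bg$ standard Gaussian. By Bernstein's inequality, $|\bg^\T\bN\bg|\le Ch\|\bN\|_\F$ and $\|\bg\|^2\ge k/2$, except with probability $3e^{-4h}$. Take a union bound over a $\frac14$-net of at most $9^h$ vectors $\bv$.
\end{proof}

\begin{lemma}[Nearly Gaussian measures]\label{lem:lc}
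Let $\nu$ have density proportional to $\exp(-\|\bx\|^2/2+F(\bx))$, where $F$ is even, twice continuously differentiable, and $\|\nabla^2F\|\le\eta\le\frac12$ everywhere. Then $\nu$ is centered, and its covariance lies between $(1+\eta)^{-1}\bI$ and $(1-\eta)^{-1}\bI$. Every nonnegative $L$-Lipschitz function $f$ satisfies
\[
\nu\big(|f-(\mathbb{E}_\nu f^2)^{1/2}|> L(2+x)\big)\le2e^{-x^2/4},\qquad x\ge0.
\]
\end{lemma}
\begin{proof}
The covariance bounds are the Cram\'er--Rao and Brascamp--Lieb inequalities. The Bakry--\'Emery criterion gives $\mathrm{Var}_\nu f\le2L^2$ and $\nu(|f-\mathbb{E}_\nu f|>Lx)\le2e^{-x^2/4}$; see~\cite{BGL}.
\end{proof}

\begin{lemma}[Adapted matrix Chernoff bound]\label{lem:chernoff}
Let $\bY_1,\bY_2,\dots$ be an adapted sequence of symmetric operators on a space of dimension at most $n$, with $0\preceq\bY_l\preceq L\bI$. Let $\mathbb{E}_{l-1}$ denote expectation given the past. With probability at least $1-\delta$, for all $j$,
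\[
\sum_{l\le j}\mathbb{E}_{l-1}\bY_l\preceq2\sum_{l\le j}\bY_l+2L\log(n/\delta)\,\bI .
\]
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb{E}_{l-1}e^{-\bY_l/L}\preceq-\mathbb{E}_{l-1}\bY_l/(2L)$. By Lieb's theorem, as in~\cite{Tropp}, the process $\tr\exp\big(L^{-1}\sum_{l\le j}(\frac12\mathbb{E}_{l-1}\bY_l-\bY_l)\big)$ is a supermartingale with initial value at most $n$. Apply Ville's inequality.
\end{proof}

\section{Randomized QR with sampled pivots}\label{sec:qr}

\subsection{Blocked algorithm}

Algorithm~\ref{alg:qr} is the method of~\cite{DG,HQRRP} with the maximization in step 3 replaced by sampling. To implement this step, one divides the squared column norms by $E_i^{1/\beta}$, where the $E_i$ are fresh independent standard exponential variables, and takes the maximum. All operations with the sketch cost $\mathcal{O}(kmn)$ flops in total.

\begin{algorithm}[h]
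\caption{Randomized QR with sampled pivots}\label{alg:qr}
\begin{algorithmic}
\State \textbf{Input:} $m\times n$ matrix $\bX$, $k\times m$ sketching matrix $\bTheta$, number of steps $r\le\mathrm{rank}(\bX)$,
\State \qquad\quad\ \ block size $b<k$, exponent $\beta\ge1$
\State \textbf{Output:} $m\times r$ orthonormal factor $\bQ$, $r\times n$ factor $\bR$, pivots $i_1,\dots,i_r$
\State 1. $\bP\gets\bTheta\bX$
\For{each block of $b$ consecutive steps (the last may be shorter)}
\State 2. $\bY\gets\bP$, $J\gets[\,]$
\For{each step $j$ of the block}
\State 3. Draw $i_j=i$ with probability proportional to $\|\bY_{(:,i)}\|^{2\beta}$ and append it to $J$
\State 4. Orthogonalize all columns of $\bY$ against $\bY_{(:,i_j)}$
\EndFor
\State 5. $\bQ'\gets$ Q factor of $\bX_{(:,J)}$,\quad $\bR'\gets\bQ'^\T\bX$,\quad $\bX\gets\bX-\bQ'\bR'$
\State 6. $\bP\gets\bP-\bP_{(:,J)}(\bR'_{(:,J)})^{-1}\bR'$; append $\bQ'$ to $\bQ$ and $\bR'$ to $\bR$
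\EndFor
\end{algorithmic}
\end{algorithm}

From now on $\bX$ denotes the input matrix. Let $\omega_j=(i_1,\dots,i_{j-1})$ be the pivots chosen before step $j$, and let $\bq_1,\dots,\bq_{j-1}$ be the corresponding Gram--Schmidt vectors. The current block contains the last $t_j=(j-1)\bmod b$ of them. Let $\bx_{j,i}$ be the component of $\bx_i$ orthogonal to $\bq_1,\dots,\bq_{j-1}$, and set
\[
\rho_{j,i}=\|\bx_{j,i}\|,\qquad V_j=\spn(\bq_{j-t_j},\dots,\bq_{j-1}),\qquad V_{j,i}=V_j+\spn(\bx_{j,i}).
\]
We call $i$ a \emph{candidate} at step $j$ if $\rho_{j,i}>0$. All these objects are determined by $\omega_j$. Step 6 keeps $\bP$ equal to the sketch of the trailing matrix. Therefore the norms and probabilities in step 3 are
\begin{equation}\label{eq:scores}
s_{j,i}=\dist(\bTheta\bx_{j,i},\bTheta V_j),\qquad \pi_{j,i}=s_{j,i}^{2\beta}\Big/\sum_{i'}s_{j,i'}^{2\beta}.
\end{equation}
We call $s_{j,i}$ the \emph{score} of column $i$. Finally, let $\bff_{j,i}$ be the vector in $\bx_{j,i}+V_j$ whose sketch is shortest. It is the residual left by sketched least squares, and $\|\bTheta\bff_{j,i}\|=s_{j,i}$.

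\subsection{Accuracy of the sketch}

\begin{theorem}\label{thm:main}
Let $\bX$ be any $m\times n$ matrix, $\varepsilon,\delta\in(0,\frac12)$, $\beta\ge1$ and $k=b+p$. Put $\ell=\log(nk/\delta)$ and $\varepsilon_*=\varepsilon/\log(ek/p)$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:cond}
p\ge C\big(\varepsilon_*^{-7}\ell^2+\varepsilon_*^{-3}\beta\ell\big),
\end{equation}
then with probability at least $1-\delta$ the following hold for all steps $j\le r$ of Algorithm~\ref{alg:qr} and all candidates $i$:
\begin{subequations}\label{eq:main}
\begin{gather}
s_{j,i}^2=(1\pm\varepsilon)\frac{k-t_j}{k}\,\rho_{j,i}^2,\label{eq:main1}\\
\|\bff_{j,i}\|^2=(1\pm\varepsilon)\frac{k}{k-t_j}\,\rho_{j,i}^2,\label{eq:main2}\\
(1-\varepsilon)\Big(1-\sqrt{\tfrac{t_j+1}{k}}\Big)\le\frac{\|\bTheta\bv\|}{\|\bv\|}\le(1+\varepsilon)\Big(1+\sqrt{\tfrac{t_j+1}{k}}\Big)\quad\text{for all nonzero }\bv\in V_{j,i}.\label{eq:main3}
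\end{gather}
\end{subequations}
\end{theorem}

The proof is given in Section~\ref{sec:analysis}. For fixed $\varepsilon$ and $\beta=\mathcal{O}(\ell)$, condition~\eqref{eq:cond} can be met with either
\[
k=b+\mathcal{O}(\ell^2\log^7k)\qquad\text{or}\qquad k=2b+\mathcal{O}(\ell^2).
\]
It does not involve $m$ or $r$. The second choice is optimal up to a constant factor when $b\ge\ell^2$, since $k\ge b$ is necessary.

\begin{corollary}\label{cor:pivots}
Assume~\eqref{eq:cond} and $\beta\ge\ell/\varepsilon$. With probability at least $1-2\delta$,
\[
\rho_{j,i_j}\ge(1-2\varepsilon)\max_i\rho_{j,i}\qquad\text{for all }j\le r.
\]
\end{corollary}
\begin{proof}
At each step, the probability that $s_{j,i_j}<e^{-\varepsilon}\max_is_{j,i}$ is at most $ne^{-2\beta\varepsilon}\le\delta/n$. Combine this with~\eqref{eq:main1} and $e^{-\varepsilon}\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-2\varepsilon$.
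\end{proof}

Thus Algorithm~\ref{alg:qr} is a weak greedy algorithm on $\bX$ itself, and inherits the corresponding error bounds in terms of Kolmogorov widths~\cite{DPW}. By~\eqref{eq:main1}, the scores also provide a reliable stopping criterion at every step.

\begin{remark}[Inexact scores]\label{rem:round}
Suppose that an implementation samples with nonnegative scores satisfying $|\widehat s_{j,i}-s_{j,i}|\le\zeta\max_{i'}s_{j,i'}$, where $2\beta\zeta\le1$. The errors may depend arbitrarily on $\bTheta$ and $\omega_j$. After scaling the largest score to one, each weight $s_{j,i}^{2\beta}$ changes by at most $6\beta\zeta$. The law of each pivot therefore changes by at most $6\beta\zeta n$ in total variation. By coupling, Theorem~\ref{thm:main} and Corollary~\ref{cor:pivots} hold for the computed pivots with an additional failure probability of $6\beta\zeta nr$.
\end{remark}

\subsection{Failure of exact maximization}

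When two columns differ by a small multiple of one vector, choosing the larger score slightly shrinks the sketched residual of that vector. The next result shows that these effects accumulate, even within one block and with far more oversampling than~\eqref{eq:cond} requires for $\beta=\ell/\varepsilon$.

\begin{proposition}\label{prop:greedy}
For infinitely many $k$ there is a matrix with $n\le2k$ columns that has the following property. Let $p=k^{0.9}-1$ and $r=b=k-p$, and let step 3 of Algorithm~\ref{alg:qr} always take the largest score. Then, with probability tending to one as $k\to\infty$,
\[
\rho_{r,i_r}\le\frac{C}{\sqrt{\log k}}\max_i\rho_{r,i}.
\]
\end{proposition}
\begin{proof}
For a large integer $T$, put $k=T^{10}$, $N=T^7$, $A=T^3-T^2$ and $d_a=k-aN$. Then $d_A=T^9$ and $r=AN+1$. Let $\gamma_a=d_a^{-1/2}$, $c_a=(d_a/k)^2$ and $H=\sum_{a=0}^{A-1}N/d_a=\log T+o(1)$. For orthonormal vectors $\be_0,\be_*,\be_{a,l}$, take the columns
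\[
c_a(\be_{a,l}\pm\gamma_a\be_0)\quad(0\le a<A,\ 1\le l\le N),\qquad \bx_*=\frac{4}{H\sqrt k}\,\be_* .
\]
We measure scores with $\bG$ in place of $\bTheta$. First consider a restricted process that treats the groups $a=0,1,\dots$ in order, and within a group repeatedly takes the largest score among the pairs not yet used. Each Gaussian estimate below fails with probability at most $k^{-3}$, so with high probability they all hold.

At the start of group $a$, project the sketch onto the orthogonal complement of the selected sketched columns. This complement has dimension $d=d_a$. Let $\bv$ be the projection of $\bG\be_0$, and put $\zeta_a=\|\bv\|/\sqrt d$ and $\widehat\bv=\bv/\|\bv\|$. We have $\zeta_0=1+o(1)$, and we assume inductively that $\zeta_a\le2$. The projections $\bu_l$ of the $\bG\be_{a,l}$ form a standard Gaussian $d\times N$ matrix $\bU$, independent of $\bv$. Hence $\bU^\T\bU/d=\bI+\mathcal{O}(1/T)$, and $\bg=\bU^\T\widehat\bv$ satisfies $\|\bg\|_1\ge0.7N$ and $\|\bg\|\le2\sqrt N$.

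Number the pairs in the order of selection, let $\bsig\in\{\pm1\}^N$ be the selected signs, and take a QR factorization $(\bU+\gamma_a\bv\bsig^\T)/\sqrt d=\bO\bR$ with positive diagonal. Then $\bR^\T\bR=\bI+\mathcal{O}(1/T)$. The strictly upper triangular part of $\bR$ is that of $\bR-\bR^{-\T}=\bR^{-\T}(\bR^\T\bR-\bI)$. Triangular truncation increases the spectral norm by a factor $\mathcal{O}(\log N)$~\cite{Mat}, so $\bR=\bI+o(1)$. Consequently
\[
\bw:=\sqrt d\,\bO^\T\widehat\bv=\bR^{-\T}(\bg+\zeta_a\bsig)=\bg+\zeta_a\bsig+\boldsymbol{\xi},\qquad\|\boldsymbol{\xi}\|=o(\sqrt N).
\]
Let $\bPi_l$ project out the first $l-1$ columns of $\bO$. The selected column beats its partner, so $\sigma_l\langle\bPi_l\bu_l,\bv\rangle\ge0$. This gives
\[
\sigma_lR_{ll}w_l=\sigma_l\langle\bPi_l(\bu_l+\gamma_a\sigma_l\bv),\widehat\bv\rangle\ge\zeta_a\|\bPi_l\widehat\bv\|^2\ge\zeta_a(1-\|\bw\|^2/d)=\zeta_a-o(1).
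\]
Hence $\sigma_lg_l\ge-|\xi_l|-o(1)$ for each $l$, and $\bsig^\T\bg\ge\|\bg\|_1-o(N)$. For $\bc=(\bU^\T\bU)^{-1}\bU^\T\bv$ we obtain $\gamma_a\bsig^\T\bc\ge0.6\,\zeta_aN/d$.

Modulo the selected columns, $\bv$ equals $(\bv-\bU\bc)/(1+\gamma_a\bsig^\T\bc)$. Since $\range(\bU)$ is a uniformly random subspace, $\|\bv-\bU\bc\|^2=(1-N/d+\mathcal{O}(T^{-5}))\|\bv\|^2$. Therefore
\[
\zeta_{a+1}^{-1}\ge\big(1-\mathcal{O}(T^{-5})\big)\big(\zeta_a^{-1}+0.6N/d_a\big).
\]
As $A\le T^3$, this maintains $\zeta_a\le2$ and yields $\zeta_A^{-1}\ge0.55H$.

We now check that the unrestricted algorithm makes the same choices. The distance from $\bu_l$ to the span of $\bv$ and the other columns of $\bU$ is at least $\sqrt{d-N}\,(1-T^{-4})$. So every column of an unused pair in group $a$ has score at least $c_a\sqrt{d-N}\,(1-T^{-4})$. Columns of later groups have scores at most $c_a(1-N/d)^2\sqrt d\,(1+T^{-4})$, which is smaller because $N/d\ge T^{-3}$. The partner of a selected column in group $a'$ is congruent to $\pm2c_{a'}\gamma_{a'}\be_0$, and $2c_{a'}\gamma_{a'}\le2/\sqrt k$. Thus these partners and $\bx_*$ have scores $\mathcal{O}(1)$, while $c_a\sqrt d\ge T^{2.5}$.

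At step $r$ all pairs have been used. The partners have scores at most $2\zeta_A\sqrt{d_A/k}\le3.7\sqrt{d_A/k}/H$, and $\bx_*$ has score $(4+o(1))\sqrt{d_A/k}/H$. Hence $\bx_*$ is selected. But the distance from $\be_0$ to the span of the earlier pivots is $(1+\sum_aN\gamma_a^2)^{-1/2}=(1+H)^{-1/2}$. The partners in group $0$ therefore have true residual norm $2/\sqrt{k(1+H)}$, and the ratio in question is at most $2\sqrt{1+H}/H$.
\end{proof}

\section{Rank-revealing randomized Cholesky QR}\label{sec:chol}

Algorithm~\ref{alg:chol} is the RRRCholeskyQR of~\cite{Bal} with sampled pivots and a column-wise stopping test. After forming the sketch, it reads only the selected columns of $\bX$.

\begin{algorithm}[h]
\caption{RRRCholeskyQR with sampled pivots}\label{alg:chol}
\begin{algorithmic}
\State \textbf{Input:} $m\times n$ matrix $\bX$, $k\times m$ sketching matrix $\bTheta$, rank bound $b<k$, exponent $\beta\ge1$, tolerance $\tau\ge0$
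\State \textbf{Output:} $m\times r$ well-conditioned factor $\bQ$ and $r\times n$ factor $\bR$, with $r<b$
\State 1. $\bP\gets\bTheta\bX$
\State 2. Select pivots $J=[i_1,\dots,i_r]$ from $\bP$ by steps 2--4 of Algorithm~\ref{alg:qr},
\State \quad\ stopping as soon as $\frac{k}{k-r}\max_is_{r+1,i}\le\tau$ or $r=b-1$
\State 3. $\bS\gets$ Q factor of $\bP_{(:,J)}$,\quad $\bR\gets\bS^\T\bP$
\State 4. $\bQ\gets\bX_{(:,J)}(\bR_{(:,J)})^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:chol}
Assume~\eqref{eq:cond}. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:chol} satisfies
\[
\cond(\bQ)\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\sqrt k+\sqrt r}{\sqrt k-\sqrt r},\qquad
\|\bx_i-\bQ\bR_{(:,i)}\|^2=(1\pm\varepsilon)\frac{k}{k-r}\dist(\bx_i,\range(\bQ))^2
\]
for all $i$, where the first bound is void if $r=0$. On the same event, if the tolerance test is met, every column error is at most $\tau\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.
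\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to one block with $\min(b,\mathrm{rank}(\bX))$ steps. It holds for all steps at once, so $r$ may depend on the sketch. The matrix $\bTheta\bQ=\bS$ is orthonormal and $\range(\bQ)=V_{r,i_r}$, so~\eqref{eq:main3} bounds $\cond(\bQ)$. If $\bx_i\in\range(\bQ)$, its error is zero. Otherwise $\bx_i-\bQ\bR_{(:,i)}=\bff_{r+1,i}$, and we use~\eqref{eq:main1} and~\eqref{eq:main2}.
\end{proof}

Take a small fixed $\varepsilon$, $\beta=\ell/\varepsilon$ and $k=2b+\mathcal{O}(\ell^2)$. Then $\cond(\bQ)<6$, every column error is within a factor $1.5$ of the error of orthogonal projection, and the pivots are nearly greedy by Corollary~\ref{cor:pivots}. The union bound in~\cite{Bal} needs a sketch larger by a factor of order $\log n$ when $b\ge\ell^2$. That bound does apply to every selection rule, including strong rank-revealing ones, whereas ours concerns the rule~\eqref{eq:scores}.

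\section{Analysis of the sketch}\label{sec:analysis}

The pivots can carry about $r\log n$ bits of information on $\bTheta$, so a union bound over them is unavailable. Instead we single out a few rows of the sketch and describe them in two ways. Given the pivots and the other rows, they are still nearly Gaussian, so they measure true norms. By rotational symmetry they are also a random projection of the whole sketch, so they measure sketched norms. Equating the two descriptions proves the theorem.

Set $\eta=c_0\varepsilon_*$ and $h=\lceil C_0\eta^{-2}\ell\rceil$, with $c_0$ small and $C_0$ large. Taking $C$ large in~\eqref{eq:cond} gives
\begin{equation}\label{eq:par}
p\ge C_1(\eta^{-3}h^2+\eta^{-1}\beta h)
\end{equation}
with $C_1$ as large as needed. The other constants below do not depend on $c_0,C_0,C_1$. An event is \emph{negligible} if its probability is at most $(nk)^Ce^{-c\eta^2h}$. For large $C_0$, a union of $r$ such events has probability at most $\delta/2$.

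Let $\bGamma$ consist of the first $h$ rows of $\bG$, and $\bG'$ of the remaining rows. There are finitely many pivot sequences and $k-h\ge b$, so almost surely $\bG'$ is injective on every $V_{j,i}$. Sums and statements over $i$ refer to candidates.

\subsection{Conditional law of a few rows}

Let $\bZ_j$ be a basis of $V_j$ and let $\bz_{j,i}\in V_{j,i}$, chosen so that $\bG'[\bZ_j,\bz_{j,i}]$ has orthonormal columns. We construct them by the Gram--Schmidt process, so that $\bZ_{j+1}=[\bZ_j,\bz_{j,i_j}]$ within a block. Define $s'_{j,i}$ and $\pi'_{j,i}$ by~\eqref{eq:scores} with $k^{-1/2}\bG'$ in place of $\bTheta$. All these objects are determined by $(\bG',\omega_j)$. Put
\[
d_j=k-t_j>p,\qquad\alpha_j=d_j/k,\qquad\theta_j=20h/d_j,\qquad
\bM_j=\alpha_j(\bI+\bGamma\bZ_j\bZ_j^\T\bGamma^\T).
\]
A squared distance is a ratio of Gram determinants. The matrix determinant lemma therefore gives
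\begin{equation}\label{eq:ratio}
(s_{j,i}/s'_{j,i})^2=1+\alpha_j(\bGamma\bz_{j,i})^\T\bM_j^{-1}(\bGamma\bz_{j,i}).
\end{equation}
The induction will maintain the events
\begin{align*}
\cE_j:&\quad \alpha_j\|[\bZ_j,\bz_{j,i}]\|^2\le10/d_j\ \text{ for all }i,\quad\text{and}\quad|\alpha_j(1+\|\bZ_j\|_\F^2)-1|\le1/20;\\
\cS_j:&\quad \alpha_j\|\bGamma\bz_{j,i}\|^2\le\theta_j\ \text{ for all }i,\quad\text{and}\quad\|\bM_j-\bI\|\le1/2;\\
\cG_j:&\quad \cE_1,\dots,\cE_{j-1}\text{ hold},\quad\text{and}\quad\Big\|\sum_{l<j}\sum_i\pi'_{l,i}\,\alpha_l\bz_{l,i}\bz_{l,i}^\T\Big\|\le300\ell/p .
\end{align*}
Note that $\cE_j$ and $\cG_j$ are determined by $(\bG',\omega_j)$. Let $\cH_j=\cG_j\cap\cS_1\cap\dots\cap\cS_{j-1}$.

The next lemma is the reason why the number of blocks does not matter.

\begin{lemma}\label{lem:load}
If $\cE_1,\dots,\cE_{j-1}$ hold, then for every $\bE\in\mathbb{R}^{h\times m}$,
\[
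\Big\|\sum_{l<j}\alpha_l\bz_{l,i_l}\bz_{l,i_l}^\T\Big\|\le\frac{40}{p},\qquad
\sum_{l<j}\theta_l\alpha_l\|\bE\bZ_l\|^2\le\frac{200h}{p}\|\bE\|_\F^2 .
\]
\end{lemma}
\begin{proof}
The vector $\bz_{l,i_l}$ and the columns of $\bZ_l$ lie in the span of the Gram--Schmidt vectors of the block containing $l$. These spans are mutually orthogonal. It is thus enough to treat one block, with $\bE$ restricted to its span.

The vectors $\bz_{l,i_l}$ with $x\le d_l<2x$ are columns of $[\bZ_l,\bz_{l,i_l}]$ for the last such $l$. This matrix has squared norm at most $10k/x^2$, and $\alpha_l\le2x/k$. These terms therefore contribute at most $20/x$. Summing over $x=p,2p,4p,\dots$ gives the first bound. For the second, use $\theta_l\alpha_l\|\bZ_l\|^2\le200h/d_l^2$ and the fact that the $d_l$ in a block are distinct integers greater than $p$.
\end{proof}

\begin{proposition}\label{prop:law}
Fix $(\bG',\omega_j)$ for which $\cG_j$ holds. There is a measure $\nu$ on $\mathbb{R}^{h\times m}$, satisfying the hypotheses of Lemma~\ref{lem:lc}, such that for every Borel set $\cA$,
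\begin{equation}\label{eq:dom}
\mathbb{P}\big(\{\bGamma\in\cA\}\cap\cH_j\,\big|\,\bG',\omega_j\big)\le2\nu(\cA).
\end{equation}
Moreover, if $l\le j$ and $\cE_l$ holds, then $\nu(\cS_l\text{ fails})\le Cne^{-ch}$.
\end{proposition}
\begin{proof}
\emph{Step 1: a smooth extension of the likelihood.}
Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix a smooth compactly supported function $f$ with values in $[0,3]$ that equals $1/x$ on $[\frac12,\frac32]$. For all $\bGamma$ define
\begin{align*}
\psi_{l,i}(\bGamma)&=\chi\big(\alpha_l\|\bGamma\bz_{l,i}\|^2/\theta_l\big)\,\log\big(1+\alpha_l(\bGamma\bz_{l,i})^\T f(\bM_l)(\bGamma\bz_{l,i})\big),\\
F(\bGamma)&=\sum_{l<j}\Big(\beta\psi_{l,i_l}-\log\sum_i\pi'_{l,i}e^{\beta\psi_{l,i}}\Big).
\end{align*}
These functions are smooth and even, and $0\le\beta\psi_{l,i}\le6\beta\theta_l\le1$ by~\eqref{eq:par}. Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^{h\times m}$, and let $\nu$ be the probability measure proportional to $e^F\gamma$.

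By Bayes' formula, the conditional law of $\bGamma$ is proportional to $\mathcal{L}\gamma$, where $\mathcal{L}=\prod_{l<j}\pi_{l,i_l}/\pi'_{l,i_l}$. Let $S$ be the set of $\bGamma$ for which $\cS_1,\dots,\cS_{j-1}$ hold. By~\eqref{eq:ratio}, $\mathcal{L}=e^F$ on $S$. The left side of~\eqref{eq:dom} therefore equals
\begin{equation}\label{eq:bayes}
\frac{\int_{\cA\cap S}e^F\,d\gamma}{\int\mathcal{L}\,d\gamma}\le\frac{\int_{\cA}e^F\,d\gamma}{\int_Se^F\,d\gamma}=\frac{\nu(\cA)}{\nu(S)}.
\end{equation}

\emph{Step 2: the Hessian of $F$.}
Omit the indices and put $\bw=\sqrt{\alpha/\theta}\,\bGamma\bz$ and $\bY=\sqrt\alpha\,\bGamma\bZ$. The matrix $f(\bM)=f(\alpha\bI+\bY\bY^\T)$ is the leading block of $\widetilde f\big(\begin{smallmatrix}0&\bY\\\bY^\T&0\end{smallmatrix}\big)$, where $\widetilde f(x)=f(\alpha+x^2)$. Write $\widetilde f$ as a Fourier integral. On symmetric matrices, the first two derivatives of $\bA\mapsto e^{\mathrm{i}\xi\bA}$ have norms at most $|\xi|$ and $\xi^2$. Hence the first two derivatives of $\bY\mapsto f(\bM)$ are bounded in the spectral norm by absolute constants, uniformly in $\alpha\in[0,1]$.

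Since $\theta\le1$ and $\chi(\|\bw\|^2)$ vanishes for $\|\bw\|^2\ge2$, the function
\[
\psi/\theta=\chi(\|\bw\|^2)\,\theta^{-1}\log\big(1+\theta\,\bw^\T f(\bM)\bw\big)
\]
also has first and second derivatives in $(\bw,\bY)$ bounded by absolute constants. Thus the derivatives in a direction $\bE$ satisfy
\[
|\partial_\bE\psi_{l,i}|^2\le C\theta_l\Delta_{l,i},\qquad|\partial_\bE^2\psi_{l,i}|\le C\Delta_{l,i},\qquad
\Delta_{l,i}:=\alpha_l\|\bE\bz_{l,i}\|^2+\theta_l\alpha_l\|\bE\bZ_l\|^2 .
\]
The second derivative of $\log\sum_i\pi'_{l,i}e^{\beta\psi_{l,i}}$ is the mean of $\beta\partial_\bE^2\psi_{l,i}$ plus the variance of $\beta\partial_\bE\psi_{l,i}$. Both are taken with probabilities proportional to $\pi'_{l,i}e^{\beta\psi_{l,i}}$, which are at most $e\pi'_{l,i}$. Using $\beta\theta_l\le1$, Lemma~\ref{lem:load}, the event $\cG_j$ and~\eqref{eq:par}, we obtain
\[
|\partial_\bE^2F|\le C\beta\sum_{l<j}\Big(\Delta_{l,i_l}+\sum_i\pi'_{l,i}\Delta_{l,i}\Big)\le\frac{C\beta(\ell+h)}{p}\|\bE\|_\F^2\le\eta\|\bE\|_\F^2 .
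\]
So Lemma~\ref{lem:lc} applies to $\nu$. In particular, for each fixed $\bv$,
\begin{equation}\label{eq:nuJL}
\|\bGamma\bv\|^2=(1+\mathcal{O}(\eta))\,h\|\bv\|^2
\end{equation}
outside a set of $\nu$-measure at most $2e^{-c\eta^2h}$.

\emph{Step 3: the events $\cS_l$ under $\nu$.}
Assume $\cE_l$. By Lemma~\ref{lem:lc}, we have $\alpha_l\|\bGamma\bz_{l,i}\|^2\le2h\alpha_l\|\bz_{l,i}\|^2\le\theta_l$ for all $i$, outside a set of measure $2ne^{-ch}$. For a unit vector $\bu\in\mathbb{R}^h$, consider
\[
(\bu^\T\bM_l\bu)^{1/2}=\big(\alpha_l+\alpha_l\|\bZ_l^\T\bGamma^\T\bu\|^2\big)^{1/2}.
\]
This function of $\bGamma$ is $\sqrt{10/p}$-Lipschitz, and its second moment is $\alpha_l(1+(1\pm2\eta)\|\bZ_l\|_\F^2)\in[0.9,1.1]$. Hence $|\bu^\T\bM_l\bu-1|\le\frac14$ outside a set of measure $2e^{-cp}$. A union bound over a $\frac14$-net of size $9^h$ gives $\|\bM_l-\bI\|\le\frac12$ outside a set of measure $2e^{-h}$. This proves the last assertion. It also gives $\nu(S)\ge1-Cn^2e^{-ch}\ge\frac12$, so~\eqref{eq:bayes} implies~\eqref{eq:dom}.
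\end{proof}

Combining~\eqref{eq:dom} and~\eqref{eq:nuJL} gives our first description of $\bGamma$. \emph{If $\bv$ is determined by $(\bG',\omega_j)$, then~\eqref{eq:nuJL} holds on $\cH_j$ outside a negligible event.}

\subsection{From a few rows to the whole sketch}

The probabilities~\eqref{eq:scores} depend on $\bG$ only through $\bG^\T\bG$. This gives the second description. \emph{Conditionally on $\bG^\T\bG$ and on all the pivots, the law of $\bG$ is invariant under left multiplication by orthogonal matrices.} We now compare the two.

\begin{proposition}\label{prop:local}
Let $\bU\in\mathbb{R}^{m\times t}$ have orthonormal columns, $1\le t\le b$, and let $\by\in\mathbb{R}^t$ be a unit vector, both determined by $\omega_j$. Put $d=k-t$, $\bW=(\bG\bU)^\T\bG\bU$ and $\bW'=(\bG'\bU)^\T\bG'\bU$. On $\cH_j$, outside a negligible event,
\begin{subequations}
\begin{gather}
(1-C\eta)(\sqrt k-\sqrt t)^2\,\bI\preceq\bW'\preceq\bW\preceq(1+C\eta)(\sqrt k+\sqrt t)^2\,\bI,\label{eq:loc1}\\
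\tfrac dk\big(1+\tr\bW'^{-1}\big)=1+\mathcal{O}(\eta),\qquad
\by^\T\bW^{-2}\by=(1+\mathcal{O}(\eta))\tfrac{k}{d^2}\,\by^\T\bW^{-1}\by,\label{eq:loc2}\\
d\,\by^\T\bW^{-1}\by=1+\mathcal{O}\big(\eta\log(ek/p)\big).\label{eq:loc3}
\end{gather}
\end{subequations}
\end{proposition}
\begin{proof}
We write $x\approx y$ for $x=(1+\mathcal{O}(\eta))y$. Let $\bA=\bG\bU$ and $\bB=\bGamma\bU$, so that $\bW'=\bW-\bB^\T\bB$. For real $\lambda$ outside $[\lambda_{\min}(\bW),\lambda_{\max}(\bW)]$, define
\[
\bK=(\bW-\lambda\bI)^{-1},\quad\bN=\bI-\bA\bK\bA^\T,\quad
\varphi=\frac{\tr\bN}{k}=1-\frac{\tr\bW\bK}{k},\quad D=\frac{\tr\bW\bK^2}{k},
\]
and let $\bK'=(\bW'-\lambda\bI)^{-1}$ when it exists. The leading $h\times h$ block of $\bN$ is $\bN_1=\bI-\bB\bK\bB^\T$. The eigenvalues of $\bN$ are $1$, repeated $d$ times, and those of $-\lambda\bK$. From $\bW\bK=\bI+\lambda\bK$ we have
\begin{equation}\label{eq:id}
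\lambda\tr\bK=k(1-\varphi)-t,\qquad\lambda\|\bK\|_\F^2=kD-\tr\bK .
\end{equation}

Let the \emph{grid} consist of $0$ and the numbers $-(1+\eta)^u\in[-k^3,-k^{-3}]$ with $u\in\mathbb{Z}$. It has at most $k^2$ points. Two further values $\lambda_\pm$, which are functions of $\bW$, are defined in Step 2. By rotational invariance and Lemma~\ref{lem:rot}, outside a negligible event,
\begin{equation}\label{eq:sym}
\|\bB\bc\|^2\approx\tfrac hk\,\bc^\T\bW\bc,\qquad\|\bN_1-\varphi\bI\|\le C\tfrac hk\|\bN\|_\F .
\end{equation}
We use the first relation for $\bc$ in an orthonormal eigenbasis of $\bW$, and for $\bc=\bK\by$ at the grid points. We use the second at the grid points and at $\lambda_\pm$. By the first description of $\bGamma$, on $\cH_j$ and outside a negligible event,
\begin{equation}\label{eq:hold}
\|\bB\bc\|^2\approx h\|\bc\|^2
\end{equation}
for $\bc$ in an orthonormal eigenbasis of $\bW'$, and for $\bc=\bK'\by$ at the grid points. The rest of the proof is deterministic.

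\emph{Step 1: self-consistent equations.}
Put $D_0=\eta^2/h^2$. Call one of the above values of $\lambda$ \emph{admissible} if $D\le D_0$ and $h\|\bN\|_\F\le3\eta k\varphi$. For such $\lambda$ we have $\bN_1=\varphi(\bI+\mathcal{O}(\eta))\succ0$. By the Woodbury formula, $\bK'$ exists and
\begin{equation}\label{eq:wood}
\bB\bK'=\bN_1^{-1}\bB\bK,\qquad\bK'-\bK=\bK\bB^\T\bN_1^{-1}\bB\bK=(\bB\bK)^\T\bB\bK'.
\end{equation}
If $\lambda<\lambda_{\min}(\bW)$, this shows that $\bK'\succ0$. If $\lambda>\lambda_{\max}(\bW)$, then $\bK'\prec0$ because $\bW'\preceq\bW$. Summing~\eqref{eq:sym} and~\eqref{eq:hold} over the eigenbases gives
\[
\tr\bB\bK\bB^\T\approx h(1-\varphi),\quad\|\bB\bK\|_\F^2\approx hD,\quad
\tr\bB\bK'\bB^\T\approx h\tr\bK',\quad\|\bB\bK'\|_\F^2\approx h\|\bK'\|_\F^2 .
\]
The first identity in~\eqref{eq:wood} now yields $\varphi\tr\bK'\approx1-\varphi$ and $D\approx\varphi^2\|\bK'\|_\F^2$. The second yields
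\[
\varphi\,|\tr(\bK'-\bK)|\le ChD\le C\eta^2,\qquad\|\bK'-\bK\|_\F\le2h\sqrt D\,\|\bK'\|_\F\le2\eta\|\bK'\|_\F .
\]
Therefore
\begin{equation}\label{eq:sc}
\varphi\tr\bK'\approx1-\varphi,\qquad\varphi\tr\bK=(1+\mathcal{O}(\eta))(1-\varphi)+\mathcal{O}(\eta^2),\qquad D\approx\varphi^2\|\bK\|_\F^2 .
\end{equation}
At an admissible grid point we likewise have $\|\bK'\by-\bK\by\|\le2\eta\|\bK'\by\|$ and $\|\bB\bK\by\|\approx\varphi\|\bB\bK'\by\|$. Hence
\begin{equation}\label{eq:scy}
\by^\T\bW\bK^2\by\approx k\varphi^2\,\by^\T\bK^2\by .
\end{equation}

\emph{Step 2: extreme eigenvalues.}
Let $a=\sqrt{t/k}$, so that $k(1-a)\ge d/2$. At an admissible $\lambda$, equations~\eqref{eq:id} and~\eqref{eq:sc} give two expressions for $\lambda$:
\begin{equation}\label{eq:two}
\lambda\approx k\varphi^2\Big(1-\frac{\tr\bK}{kD}\Big),\qquad\text{and}\qquad
\lambda\approx k\varphi\Big(1-\frac{a^2}{1-\varphi}\Big)\quad\text{if }|1-\varphi|\ge\eta .
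\end{equation}

As $\lambda$ increases from $-\infty$ to $\lambda_{\min}(\bW)$, the value $\varphi$ decreases from $1$ and $D$ increases from $0$ to $\infty$. Let $\lambda_-$ be the first point at which
\[
\lambda=k(1-a)^2,\qquad\text{or}\qquad\varphi=(1-\eta)(1-a),\qquad\text{or}\qquad D=D_0 .
\]
For $\lambda\le0$ we have $0\preceq\bN\preceq\bI$, so $\|\bN\|_\F^2\le k\varphi$ and $k\varphi\ge d$. For $0<\lambda\le\lambda_-$ we have
\[
\|\bN\|_\F^2=d+\lambda^2\|\bK\|_\F^2\le d+\lambda kD\le d+k^2(1-a)^2D_0 .
\]
In both cases~\eqref{eq:par} shows that $\lambda_-$ is admissible. In particular $\bW'\succ\lambda_-\bI$.

We claim that $\lambda_-\ge(1-C\eta)k(1-a)^2$. In the first of the three cases this is immediate. In the second, $1-\varphi\ge\max(a,\eta)$, and the second formula in~\eqref{eq:two} applies. In the third, \eqref{eq:sc} gives $\tr\bK\le C/\varphi\le Ck/d$, so $\tr\bK/(kD_0)\le\eta$ by~\eqref{eq:par}. The first formula in~\eqref{eq:two} then applies, since $\varphi\ge(1-\eta)(1-a)$.

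Now decrease $\lambda$ from $+\infty$ towards $\lambda_{\max}(\bW)$. Let $\lambda_+$ be the first point at which
\[
\varphi=1+a+\eta\qquad\text{or}\qquad\max(1,\lambda/k)\,D=D_0 .
\]
There $1\le\varphi\le3$ and $\|\bN\|_\F\le\sqrt k+\|\bW\bK\|_\F\le\sqrt k+\sqrt{\lambda kD}\le\sqrt k+k\eta/h$. So $\lambda_+$ is admissible. In the first case, the second formula in~\eqref{eq:two} gives $\lambda_+\le(1+C\eta)k(1+a)^2$. In the second case we may assume $\lambda_+\ge k$. Then $|\tr\bK|\le C$ and $|\tr\bK|/(kD)\le\eta\lambda_+/k$. The first formula gives $\lambda_+\le(1+C\eta)k\varphi^2+C\eta\lambda_+$, and the same bound follows. This proves~\eqref{eq:loc1}.

Since $\lambda_->0$, we have $D\le D_0$ for all $\lambda\le0$, so every grid point is admissible. At $\lambda=0$ we have $\varphi=d/k$, and~\eqref{eq:sc} and~\eqref{eq:scy} give~\eqref{eq:loc2}.

\emph{Step 3: a single entry of the inverse.}
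Put $\lambda=-\mu$ with $\mu\in[k^{-3},k^3]$, so that $d/k\le\varphi\le1$. Changing $\mu$ by a factor of at most $1+\eta$ changes each of $\varphi$, $D$, $\tr\bK$, $\|\bK\|_\F^2$, $\by^\T\bW\bK^2\by$ and $\by^\T\bK^2\by$ by a factor $1+\mathcal{O}(\eta)$. Thus~\eqref{eq:scy}, the last relation in~\eqref{eq:sc}, and $\varphi\tr\bK=1-\varphi+\mathcal{O}(\eta)$ hold on the whole interval.

Let $g(\mu)=\by^\T\bK\by$ and $\Phi(\mu)=\mu+k\varphi$. Then $g'=-\by^\T\bK^2\by$ and $g=\by^\T\bW\bK^2\by-\mu g'$. Also $\Phi'=1+kD$, and by~\eqref{eq:id},
\[
kD=\tr\bK\cdot\frac{kD}{kD+\mu\|\bK\|_\F^2}=\frac{k\varphi\,(1-\varphi+\mathcal{O}(\eta))}{\mu+k\varphi^2}.
\]
It follows that
\[
\frac{g'}{g}=-\frac{1}{\mu+(1+\mathcal{O}(\eta))k\varphi^2},\qquad
\frac{\Phi'}{\Phi}=\frac{1}{\mu+k\varphi^2}\Big(1+\mathcal{O}(\eta)\frac{k\varphi}{\mu+k\varphi}\Big).
\]
The leading terms cancel in the sum, and therefore
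\[
\int_{k^{-3}}^{k^3}\big|(\log(g\Phi))'\big|\,d\mu\le C\eta\int_0^\infty\frac{k\,d\mu}{(\mu+k)(\mu+d^2/k)}\le C\eta\big(1+2\log(k/d)\big).
\]
By~\eqref{eq:loc1}, the spectrum of $\bW$ lies in $[1/k,5k]$. Hence $g\Phi\approx1$ at $\mu=k^3$. Since $\Phi=\mu+d+\mu\tr\bK$, we also have $g\Phi\approx d\,\by^\T\bW^{-1}\by$ at $\mu=k^{-3}$. As $d\ge p$, this proves~\eqref{eq:loc3}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to control the sum in $\cG_j$, which runs over all candidates, including those never selected. Here we use the sampling a second time: a direction cannot keep receiving probability without being selected.

Condition on $\bG$ and apply Lemma~\ref{lem:chernoff} on $\range(\bX)$ to
\[
\bY_l=\alpha_l\bz_{l,i_l}\bz_{l,i_l}^\T\,\mathbf{1}\{\alpha_l\|\bz_{l,i_l}\|^2\le10/p\},
\]
with $L=10/p$ and failure probability $\delta/2$. Let $\mathcal{C}$ be the resulting event. Suppose that $\mathcal{C}$ holds, and that $\cE_l$ and $\cS_l$ hold for all $l<j$. Then the indicator equals one for every candidate at those steps, and Lemma~\ref{lem:load} gives
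\[
\Big\|\sum_{l<j}\sum_i\pi_{l,i}\,\alpha_l\bz_{l,i}\bz_{l,i}^\T\Big\|\le\frac{80+20\log(2n/\delta)}{p}\le\frac{100\ell}{p}.
\]
On $\cS_l$, formula~\eqref{eq:ratio} gives $1\le(s_{l,i}/s'_{l,i})^{2\beta}\le e^{2\beta\theta_l}\le e$. Hence $\pi'_{l,i}\le e\pi_{l,i}$, and
\begin{equation}\label{eq:ind}
\mathcal{C}\cap\bigcap_{l<j}(\cE_l\cap\cS_l)\subset\cH_j .
\end{equation}

Next we show that on $\cH_j$, outside a negligible event, the relations~\eqref{eq:main} at step $j$ and the events $\cE_j$ and $\cS_j$ all hold. For each candidate $i$, apply Proposition~\ref{prop:local} to an orthonormal basis $\bU$ of $V_{j,i}$, with $\bU\by=\bx_{j,i}/\rho_{j,i}$. Here $d=d_j-1=(1+\mathcal{O}(\eta))d_j$. Minimizing $\|\bG\bv\|$ over $\bv\in\bx_{j,i}+V_j$ gives
\[
s_{j,i}^2=\frac{\rho_{j,i}^2}{k\,\by^\T\bW^{-1}\by},\qquad
\bff_{j,i}=\rho_{j,i}\frac{\bU\bW^{-1}\by}{\by^\T\bW^{-1}\by}.
\]
Since $\eta\log(ek/p)=c_0\varepsilon$, the relations~\eqref{eq:loc1}--\eqref{eq:loc3} imply~\eqref{eq:main} when $c_0$ is small.

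Furthermore, $\|[\bZ_j,\bz_{j,i}]\|^2=1/\lambda_{\min}(\bW')\le10k/d_j^2$ by~\eqref{eq:loc1}, because $\sqrt k-\sqrt t\ge d/(2\sqrt k)$. This is the first condition in $\cE_j$. The second is trivial if $t_j=0$. Otherwise it follows from~\eqref{eq:loc2} applied to a basis of $V_j$, for which $\tr\bW'^{-1}=\|\bZ_j\|_\F^2$. Finally, Proposition~\ref{prop:law} shows that the event $(\cH_j\cap\cE_j)\setminus\cS_j$ is negligible.

By~\eqref{eq:ind} and induction on $j$, the relations~\eqref{eq:main} hold at all steps unless $\mathcal{C}$ fails or one of $r$ negligible events occurs. This has probability at most $\delta$. \qed

\section{Conclusion}\label{sec:conc}

When the pivots are sampled, one Gaussian sketch with polylogarithmic oversampling is enough for a whole column-pivoted QR factorization. It gives nearly greedy pivots and accurate error estimates, and it embeds each selected block as well as it embeds a fixed subspace. For RRRCholeskyQR this reduces the sketch size from $\mathcal{O}(r\log n)$ to $\mathcal{O}(r+\log^2n)$. With exact maximization, the guarantee for additive oversampling is false.

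The constants and the powers of $\varepsilon$ in~\eqref{eq:cond} have not been optimized. They are too large to certify practical values such as $p=10$, and we report no numerical experiments. It remains open whether $\log^2n$ can be replaced by $\log n$, and whether the result extends to sparse or Hadamard sketches, which lack rotational symmetry. We also do not know whether exact maximization in a single block loses only a constant factor when $k=\mathcal{O}(b+\log n)$.

\begin{thebibliography}{99}\small
\bibitem{ACS} S. Ahmadian, E. Cohen, and U. Stemmer. The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.
\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. 2nd ed., Springer, 2010.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
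\bibitem{Bal} O. Balabanov. Randomized Cholesky QR factorizations. arXiv:2210.09953, 2022.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BG} P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. \emph{Numer. Math.} 7, 1965.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.} 78, 2025.
\bibitem{CS} E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
\bibitem{DV} A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. \emph{APPROX-RANDOM}, 2006.
\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.
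\bibitem{DM} Y. Dong and P.-G. Martinsson. Simpler is better: a comparative study of randomized algorithms for computing the CUR decomposition. arXiv:2104.05877, 2021.
\bibitem{DG} J. A. Duersch and M. Gu. Randomized QR with column pivoting. \emph{SIAM J. Sci. Comput.} 39, 2017.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{GX} L. Grigori and Z. Xue. Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation. arXiv:2503.18496, 2025.
\bibitem{HW} M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? \emph{STOC}, 2013.
\bibitem{HKMMS} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. \emph{NeurIPS}, 2020.
\bibitem{LWMRT} E. Liberty, F. Woolfe, P.-G. Martinsson, V. Rokhlin, and M. Tygert. Randomized algorithms for the low-rank approximation of matrices. \emph{Proc. Natl. Acad. Sci. USA} 104, 2007.
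\bibitem{HQRRP} P.-G. Martinsson, G. Quintana-Ort\'i, N. Heavner, and R. van de Geijn. Householder QR factorization with randomization for column pivoting (HQRRP). \emph{SIAM J. Sci. Comput.} 39, 2017. arXiv:1512.02671.
\bibitem{Mat} R. Mathias. The Hadamard operator norm of a circulant and applications. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{CQRRPT} M. Melnichenko, O. Balabanov, R. Murray, J. Demmel, M. W. Mahoney, and P. Luszczek. CholeskyQR with randomization and pivoting for tall matrices (CQRRPT). arXiv:2311.08316, 2023.
\bibitem{BQRRP} M. Melnichenko, R. Murray, W. Killian, J. Demmel, M. W. Mahoney, P. Luszczek, and M. Gates. Anatomy of high-performance column-pivoted QR decomposition. arXiv:2507.00976, 2025.
\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
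\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XGL} J. Xiao, M. Gu, and J. Langou. Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations. \emph{IEEE HiPC}, 2017. arXiv:1804.05138.
\end{thebibliography}

\end{document}
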